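\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\wto}{\overset{w}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\cD}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{\textbf{A Short Proof of the Limit Theorem for\\ Cointegrated Matrix Autoregression Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Xiao (2024) stated the joint limit distribution of the estimated row and column cointegrating vectors in a cointegrated matrix autoregression. We give a short proof that covers least squares and maximum likelihood together and requires only two moments of the errors. It compares the minimized criterion with its value at two other points, and uses no gradient equations. It yields the stated theorem whenever the matrix inverted in that statement is invertible. In the remaining case, where the trend enters through both the rows and the columns, we show that the stated rate is false. The same proof then gives the correct rates and the correct limit.
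\end{abstract}

\section{Introduction}

Nonstationary series are cointegrated when some linear combination of them is stationary \citep{EG87}. For vector autoregressions the likelihood theory is due to \citet{J91,J95}. The cointegrating vectors are estimated at rate $T$, and at rate $T^{3/2}$ in the direction of a linear trend. Nonlinear restrictions on parameters with such mixed rates were studied by \citet[Appendix C]{J91}, \citet{NF91}, \citet{S95}, \citet{PS02} and \citet{MS02}.

For matrix-valued series, \citet{CXY21} developed the stationary bilinear autoregression. \citet{LX24}, henceforth LX, introduced its error-correction counterpart, the cointegrated matrix autoregression (CMAR). \citet{HRW24} selected its ranks by information criteria. \citet{LC26} proposed a different model, with separate row and column equilibria. The main result of LX is the joint limit distribution of the two estimated cointegrating matrices: their Theorem~3 for the least squares estimator (LSE) and their Theorem~7 for the maximum likelihood estimator (MLE). Theirs is the only argument for it that we know. It obtains rates from convexity on expanding spheres, in a lemma written out for the model without lags or constant. It then derives limits for matrix-valued regressors and linearizes two coupled gradient equations. The MLE is given a rate lemma of its own.

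In this paper we use the fact that, in the usual rescaled coordinates of the \emph{vector} model, the criterion is an exact quadratic. We evaluate it at two competitors of the estimator. The first is the true parameter, and one inequality gives all the rates. The second keeps the estimated loadings and lag coefficients, and takes its cointegrating vectors from a linear regression. The stationary part of the criterion cancels in this comparison, and completing a square gives the limit. The Kronecker structure enters only through the expansion of a product of two factors. The only probability needed is the classical limit of the sample moments of a vector I(1) process.

The theorem of LX needs a correction, so we say exactly what is proved. Let $k_1$ and $k_2$ be the ranks of the row and column trends, defined in Section~\ref{s:lse}. If $k_1k_2=0$, we obtain their Theorems~3 and~7, with lags and constant and without normality. If $k_1k_2>0$, the matrix they invert is singular and their normalized estimator diverges, because a row trend can cancel a column trend (Proposition~\ref{p:fail}). Theorems~\ref{t:main} and~\ref{t:ml} below cover both cases at once.

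Several ideas are borrowed. Comparison with the true parameter is the standard route to rates, and it also underlies Lemma~3 of LX. Minimizing a limiting quadratic over a local approximation of the parameter set goes back to \citet{C54}; see \citet{G94} and, for cointegration, \citet{J06}. Sorting restricted directions by whether they see the trend follows \citet[Appendix C]{J91}. Bounding the likelihood by the unrestricted fit is as in \citet{CXY21} and \citet{HRW26}. None of these results is invoked. Our contribution is the short argument for this model, and the correction.

Section~\ref{s:model} gives the model, Section~\ref{s:est} the estimators and Section~\ref{s:asy} the results. Appendix~\ref{a:more} treats the remaining coefficients and other normalizations. All proofs are in Appendix~\ref{a:proofs}; the main one is Appendix~\ref{a:main}.

\textbf{Notations}. We write $\|\cdot\|$ for the Frobenius norm and $\otimes$ for the Kronecker product. For a matrix $\beta$ of full column rank, $\beta_\perp$ is a basis of the orthogonal complement of its columns. A bar denotes an average over $t=1,\dots,T$ or over $s\in[0,1]$, and all sums over $t$ and integrals have these ranges. Statements involving the inverse of a sample matrix hold with probability tending to one.

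\section{Cointegrated Matrix Autoregression Models}\label{s:model}

\subsection{Cointegrated MAR Models}

The $d_1\times d_2$ observations satisfy
\begin{equation}\label{e:model}
\Delta X_t=A_1X_{t-1}A_2'+\sum_{l=1}^kB_{l1}\Delta X_{t-l}B_{l2}'+D+E_t,\qquad t=1,\dots,T,
\end{equation}
where $A_i=\alpha_i\beta_i'$, and $\alpha_i,\beta_i$ are $d_i\times r_i$ of rank $r_i>0$. Let $p=d_1d_2>r_1r_2$, and put
\[
x_t=\vc X_t,\quad \epsilon_t=\vc E_t,\quad \alpha=\alpha_2\otimes\alpha_1,\quad \beta=\beta_2\otimes\beta_1,\quad \Pi=\alpha\beta',\quad \Gamma_l=B_{l2}\otimes B_{l1}.
\]
Then $\Delta x_t=\Pi x_{t-1}+\sum_l\Gamma_l\Delta x_{t-l}+\vc D+\epsilon_t$.

\begin{assumption}\label{A}
The $\epsilon_t$ are IID with mean zero and covariance $\Sigma>0$. Every root of $\det\{(1-z)I-\Pi z-\sum_l\Gamma_l(1-z)z^l\}$ has $|z|>1$ or $z=1$. With $\Gamma=I-\sum_l\Gamma_l$, the matrix $\alpha_\perp'\Gamma\beta_\perp$ is nonsingular.
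\end{assumption}

This is the setting of LX. They need the last condition to define
\[
C=\beta_\perp(\alpha_\perp'\Gamma\beta_\perp)^{-1}\alpha_\perp',\qquad \mu=C\vc D .
\]
They state $\Sigma>0$ for the MLE. In Theorem~\ref{t:main} we use it only to make the limiting moment matrix positive definite, which their proof for the LSE also requires.

By Granger's representation theorem \citep[Theorem 4.2]{J95}, the initial values can be chosen so that $\beta'x_t$ and $\Delta x_t$ are stationary and
\begin{equation}\label{e:granger}
x_t=C\sum_{j=1}^t\epsilon_j+\mu t+\zeta_t+x_* .
\end{equation}
Here $\zeta_t$ is a stationary linear process in $\epsilon_t,\epsilon_{t-1},\dots$ with geometrically decaying coefficients, and $\beta'x_*=0$. We make this choice. Other initial values change $x_*$ and add a geometrically decaying term, which affects none of the limits below.

\subsection{Identifiability}

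Only the column space of $\beta_i$ is identified. As in LX we take $\beta_i'\beta_i=I$, and normalize an estimate $\hat A_i=\hat\alpha_i\hat\beta_i'$ by
\[
\tilde\beta_i=\hat\beta_i(\beta_i'\hat\beta_i)^{-1},\qquad \tilde\alpha_i=\hat A_i\beta_i,\qquad\text{so that}\quad \hat A_i=\tilde\alpha_i\tilde\beta_i' .
\]
The error $\hat\delta=(\tilde\beta_1-\beta_1,\tilde\beta_2-\beta_2)$ then lies in the linear space
\[
\cD=\{(\delta_1,\delta_2):\ \delta_i\in\mathbb R^{d_i\times r_i},\ \beta_i'\delta_i=0\}.
\]

\section{Estimation}\label{s:est}

A \emph{candidate} is a set of coefficients $A_i^\circ,B_{li}^\circ,D^\circ$ for \eqref{e:model} with $\rank A_i^\circ\le r_i$. Let $R^\circ$ be the average outer product of its vectorized residuals.

The MLE minimizes
\[
\ell(\Sigma^\circ,R^\circ)=\log\det\Sigma^\circ+\tr\{(\Sigma^\circ)^{-1}R^\circ\}
\]
over candidates and positive definite $\Sigma^\circ=\Sigma_2^\circ\otimes\Sigma_1^\circ$. The \emph{weighted LSE}, with a possibly random weight $\hat\Omega>0$, minimizes $\tr(\hat\Omega R^\circ)$ over candidates. The LSE has $\hat\Omega=I$. The MLE of the coefficients is a weighted LSE with $\hat\Omega=\hat\Sigma^{-1}$.

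The results concern any measurable global minimizer; we do not study the alternating algorithms used to compute it. The proofs show that, with probability tending to one, minimizers exist and have ranks exactly $r_i$.

\section{Asymptotics}\label{s:asy}

\subsection{Asymptotics for I(1) processes}

Note that $\beta'\mu=0$. Let $\gamma$ be an orthonormal basis of the orthogonal complement of $(\beta,\mu)$, and put
\begin{equation}\label{e:KN}
K_T=(T\gamma,\ T^{3/2}\mu),\quad N_T=(T^{-1}\gamma,\ T^{-3/2}\mu/\|\mu\|^2),\quad\text{so that}\quad I=\beta\beta'+K_TN_T'.
\end{equation}
Let $y_t$ stack $\beta'x_{t-1},\Delta x_{t-1},\dots,\Delta x_{t-k}$, and let $w$ be a Brownian motion with covariance $\Sigma$. Define
\[
z_t=\begin{pmatrix}T^{-1/2}(y_t-\bar y)\\ N_T'(x_{t-1}-\bar x)\end{pmatrix},\quad
S=\sum_tz_tz_t',\quad V=\sum_tz_t\epsilon_t',\quad
F(s)=\begin{pmatrix}\gamma'C(w(s)-\bar w)\\ s-\frac12\end{pmatrix},
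\]
where $\bar x$ is the average of the $x_{t-1}$. Partition $S=(S_{ij})$ and $V=(V_i)$ as $z_t$ is partitioned. If $\mu=0$, delete the columns involving $\mu$, here and below, and the last entry of $F$.

\begin{lemma}\label{l:mom}
Under Assumption~\ref{A}, $S_{11}\pto\Var(y_t)>0$, $S_{12}\pto0$, $V_1=O_p(1)$, and
\[
(S_{22},V_2)\wto\Big(\int FF'\dd s,\ \int F\dd w'\Big),\qquad \int FF'\dd s>0\ \text{ a.s.}
\]
In particular $S$, $S^{-1}$ and $V$ are $O_p(1)$.
\end{lemma}

This is classical \citep[Chapter 10 and Appendix B]{J95}, and it involves neither an estimator nor a Kronecker product. For completeness a proof is given in Appendix~\ref{a:mom}.

\subsection{Asymptotics for LSE estimators}\label{s:lse}

For $\delta\in\cD$ we have
\begin{equation}\label{e:J}
(\beta_2+\delta_2)\otimes(\beta_1+\delta_1)=\beta+J(\delta)+\delta_2\otimes\delta_1,\qquad J(\delta):=\beta_2\otimes\delta_1+\delta_2\otimes\beta_1 .
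\end{equation}
The four Kronecker products in this expansion have mutually orthogonal column spaces. In particular $\beta'J(\delta)=0$ and $\|J(\delta)\|^2=r_2\|\delta_1\|^2+r_1\|\delta_2\|^2$. The directions that do not see the trend form the subspace
\[
\cD_0=\{\delta\in\cD:\ J(\delta)'\mu=0\}.
\]
Fix any basis $e_1,\dots,e_q$ of $\cD$ that contains a basis $\{e_j:j\in\mathcal I\}$ of $\cD_0$. For $u\in\mathbb R^q$ write
\[
u^0=\sum_{j\in\mathcal I}u_je_j,\qquad u^1=\sum_{j\notin\mathcal I}u_je_j,\qquad \delta_T(u)=T^{-1}u^0+T^{-3/2}u^1 .
\]
By construction,
\begin{equation}\label{e:inj}
J(u^1)'\mu=0\quad\text{only if}\quad u^1=0 .
\end{equation}
Define $\hat u$ by $\delta_T(\hat u)=\hat\delta$. It lists the coordinates of $\hat\delta$, multiplied by $T$ for $j\in\mathcal I$ and by $T^{3/2}$ otherwise. Define the $q\times p$ process $G$ by
\begin{equation}\label{e:G}
G(s)'u=\alpha\big\{J(u^0)'C(w(s)-\bar w)+(s-\tfrac12)J(u^1)'\mu\big\}.
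\end{equation}

\begin{theorem}\label{t:main}
Let Assumption~\ref{A} hold and let $\hat\Omega\pto\Omega$, a fixed positive definite matrix. Then $\int G\Omega G'\dd s>0$ a.s., and the weighted LSE satisfies
\[
\hat u\wto\xi:=\Big(\int G\Omega G'\dd s\Big)^{-1}\int G\Omega\dd w .
\]
\end{theorem}

The proof is given in Appendix~\ref{a:main}. We now pass to the coordinates of LX. Let $M=\vc^{-1}(\mu)$ and $W(s)=\vc^{-1}(Cw(s))$. Let $\tau_1$ and $\tau_2$ be orthonormal bases of the column spaces of $M\beta_2$ and $M'\beta_1$, of dimensions $k_1$ and $k_2$. They are orthogonal to $\beta_1$ and $\beta_2$ respectively, since $\beta_1'M\beta_2=0$. Let $\gamma_i=(\beta_i,\tau_i)_\perp$ and $\gamma_i^+=(\gamma_i'\gamma_i)^{-1}\gamma_i'$. Put
\[
Z_1(s)=\begin{pmatrix}\gamma_1^+(W(s)-\bar W)\beta_2\\ (s-\frac12)\tau_1'M\beta_2\end{pmatrix},\qquad
Z_2(s)=\begin{pmatrix}\gamma_2^+(W(s)-\bar W)'\beta_1\\ (s-\frac12)\tau_2'M'\beta_1\end{pmatrix}.
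\]
The process called $G$ in LX is
\[
G_*=\begin{pmatrix}(Z_1\alpha_2')\otimes\alpha_1'\\ \alpha_2'\otimes(Z_2\alpha_1')\end{pmatrix}.
\]

\begin{corollary}\label{c:LX}
Under the conditions of Theorem~\ref{t:main}, if $k_1k_2=0$ then
\begin{equation}\label{e:LX}
\begin{bmatrix}
\vc\big((\tilde\beta_1-\beta_1)'(T\gamma_1,T^{3/2}\tau_1)\big)\\[2pt]
\vc\big((T\gamma_2,T^{3/2}\tau_2)'(\tilde\beta_2-\beta_2)\big)
\end{bmatrix}
\wto\Big(\int G_*\Omega G_*'\dd s\Big)^{-1}\int G_*\Omega\dd w .
\end{equation}
\end{corollary}

With $\Omega=I$ this is Theorem~3 of LX. They print the integrator as $\mathrm dW$, but it arises in their Lemma~4 from the partial sums of the errors, and so it is $\mathrm dw$.

\subsection{Asymptotics for MLE estimators}

\begin{theorem}\label{t:ml}
Let Assumption~\ref{A} hold with $\Sigma=\Sigma_2\otimes\Sigma_1$. Then $\hat\Sigma\pto\Sigma$. Hence Theorem~\ref{t:main} and Corollary~\ref{c:LX} hold for the MLE with $\Omega=\Sigma^{-1}$.
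\end{theorem}

With $\Omega=\Sigma^{-1}$, formula \eqref{e:LX} is Theorem~7 of LX.

\subsection{Trends in both rows and columns}

LX state \eqref{e:LX} without the condition $k_1k_2=0$. That condition is necessary.

\begin{proposition}\label{p:fail}
Under the conditions of Theorem~\ref{t:main}, suppose $k_1k_2>0$. Then $\int G_*\Omega G_*'\dd s$ is singular on every path, and $T^{3/2}\|\tau_i'(\tilde\beta_i-\beta_i)\|\to\infty$ in probability for $i=1,2$.
\end{proposition}

As $D$ varies, $M$ ranges over all matrices with $\beta_1'M\beta_2=0$. So when $r_1<d_1$ and $r_2<d_2$, this case occurs for every $D$ outside two proper subspaces.

For an example, take $d_1=d_2=2$, $k=0$, $\Sigma=I$, $\beta_1=\beta_2=\alpha_1=-\alpha_2=(1,0)'$ and $D=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $M=D$. Writing $\tilde\beta_i=(1,b_i)'$,
\[
\tilde\beta_1'X_t\tilde\beta_2=X_{t,11}+b_1X_{t,21}+b_2X_{t,12}+b_1b_2X_{t,22}.
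\]
The entries $X_{t,21}$ and $X_{t,12}$ are random walks with the same drift, so the trend carries information on $b_1+b_2$ only. Formula \eqref{e:LX} would give the rate $T^{3/2}$ to each $b_i$. In fact the pair that converges is $\hat u=(T(b_1-b_2),\,T^{3/2}(b_1+b_2))'$.

\section{Conclusions}

The limit theory of the CMAR estimators follows from the sample moments of the vector model and two comparisons of a quadratic criterion. The slow directions form the kernel $\cD_0$ of a single linear map, which in general cannot be found from the rows and the columns separately. Inference in the presence of a drift should therefore use Theorem~\ref{t:main}. As in LX, the dimensions are fixed and the ranks are known; we have not considered growing dimensions or rank tests.

\begin{appendices}

\section{Additional Theorems}\label{a:more}

The results of this appendix are not used in the proofs of those in Section~\ref{s:asy}.

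\subsection{Asymptotics for the remaining coefficients}

Write $B_{0i}=\alpha_i$ and $\hat B_{0i}=\tilde\alpha_i$. Let $\theta$ stack $\vc B_{l1}$ and $\vc(B_{l2}')$ for $l=0,\dots,k$. To identify $\theta$, suppose that $\|B_{l1}\|=1$ and $B_{l2}\ne0$ for all $l$. Scale the estimates so that $\|\hat A_1\|=1$ and $\|\hat B_{l1}\|=1$ for $l\ge1$, and choose signs so that $\tr(\hat B_{l1}'B_{l1})\ge0$ for all $l$.

Let $Y_{0t},Y_{1t},\dots,Y_{kt}$ be $\beta_1'X_{t-1}\beta_2,\Delta X_{t-1},\dots,\Delta X_{t-k}$ minus their expectations. Let $W_t$ stack $(Y_{lt}B_{l2}')\otimes I_{d_1}$ and $I_{d_2}\otimes(Y_{lt}'B_{l1}')$ for $l=0,\dots,k$. Let $\eta_l$ be $\theta$ with every block except $\vc B_{l1}$ set to zero.

\begin{theorem}\label{t:theta}
Under these conventions and the conditions of Theorem~\ref{t:main},
\[
\sqrt T(\hat\theta-\theta)\wto N\big(0,\ H^{-1}\mathbb E(W_t\Omega\Sigma\Omega W_t')H^{-1}\big),\qquad H=\mathbb E(W_t\Omega W_t')+\sum_{l=0}^k\eta_l\eta_l'.
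\]
\end{theorem}

The cases $\Omega=I$ and $\Omega=\Sigma^{-1}$ are Theorems~2 and~6 of LX, with transposes supplied in $W_t$ and with one normalizing vector for each of the $k+1$ products.

\subsection{Other normalizations}

\begin{corollary}\label{c:norm}
Under the conditions of Theorem~\ref{t:main}, write $\xi^0=(\xi^0_1,\xi^0_2)$. Let $\hat{\mathbb P}_i$ be the orthogonal projection onto the columns of $\hat\beta_i$. Let $c'\beta_i$ be nonsingular, and put $\beta_{ic}=\beta_i(c'\beta_i)^{-1}$. Then
\begin{align*}
T(\hat{\mathbb P}_i-\beta_i\beta_i')&\wto\xi_i^0\beta_i'+\beta_i(\xi_i^0)',\\
T\{\hat\beta_i(c'\hat\beta_i)^{-1}-\beta_{ic}\}&\wto(I-\beta_{ic}c')\,\xi_i^0\,(c'\beta_i)^{-1}.
\end{align*}
\end{corollary}

\section{Proof of the Theorems}\label{a:proofs}

\subsection{Proof of Lemma~\ref{l:mom}}\label{a:mom}

\begin{proof}
The ergodic theorem gives $S_{11}\pto\Var(y_t)$. The terms $(y_t-\mathbb Ey_t)\epsilon_t'$ are stationary square-integrable martingale differences, so $V_1=O_p(1)$. A nonzero linear form in $y_t$ is a nonzero form $\sum_{l\ge1}c_l'x_{t-l}$. If $c_l$ is its first nonzero coefficient, the form is $c_l'\epsilon_{t-l}$ plus an independent term. Hence $\Var(y_t)>0$.

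Put $f_t=\sqrt T N_T'x_{t-1}$. By \eqref{e:granger}, Donsker's theorem and $\max_{t\le T}\|\zeta_t\|=o_p(\sqrt T)$,
\[
\Big(f_{[Ts]+1},\ T^{-1/2}\sum_{t\le Ts}\epsilon_t\Big)\wto(f(s),w(s)),\qquad f(s)=\begin{pmatrix}\gamma'Cw(s)\\ s\end{pmatrix},
\]
in the Skorokhod space. For integrands determined by the past and centered IID errors of finite variance, such convergence implies $T^{-1/2}\sum_tf_t\epsilon_t'\wto\int f\dd w'$ jointly \citep[Theorem 2.2]{KP91}. Since $F=f-\bar f$, continuous mapping gives the limit of $(S_{22},V_2)$. The matrix $\gamma'C$ has full row rank, so almost surely no nonzero combination of the entries of $\gamma'Cw$ is affine in $s$. Hence $\int FF'\dd s>0$.

Finally, $S_{12}=T^{-1}\sum_t(y_t-\mathbb Ey_t)(f_t-\bar f)'$. Divide the sample into $m$ equal blocks and replace $f_t$ by its first value in each block. For fixed $m$ the result is $o_p(1)$ by the ergodic theorem. The error is at most $T^{-1}\sum_t\|y_t-\mathbb Ey_t\|$ times the largest oscillation of $f_t$ within a block. As $f$ is continuous, this vanishes in probability when $T\to\infty$ and then $m\to\infty$.
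\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}

\begin{proof}
For a candidate with $\Pi^\circ=A_2^\circ\otimes A_1^\circ$ and $\Gamma_l^\circ=B_{l2}^\circ\otimes B_{l1}^\circ$, put
\[
a=\sqrt T\,(\Pi^\circ\beta-\alpha,\ \Gamma_1^\circ-\Gamma_1,\dots,\Gamma_k^\circ-\Gamma_k),\qquad b=\Pi^\circ K_T,\qquad h=(a,b).
\]
The best constant $D^\circ$ centers the residuals. By \eqref{e:KN} and $\Pi K_T=0$, the centered residuals are $\epsilon_t-\bar\epsilon-hz_t$. So the estimate $\hat h=(\hat a,\hat b)$ minimizes
\[
Q(h)=\tr\{\hat\Omega(hSh'-2hV)\}
\]
over candidates. A minimizer exists when $S>0$, because Kronecker products whose factors obey given rank bounds form a closed set. By Lemma~\ref{l:mom}, for any random $h=O_p(1)$,
\begin{equation}\label{e:split}
Q(h)=Q_1(a)+Q_2(b)+o_p(1),\qquad Q_i(c):=\tr\{\Omega(cS_{ii}c'-2cV_i)\}.
\end{equation}

\emph{Step 1: comparison with the true parameter.} Since $Q(\hat h)\le Q(0)=0$,
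\[
\lambda_{\min}(\hat\Omega)\,\lambda_{\min}(S)\,\|\hat h\|^2\le2\|\hat h\|\,\|V\hat\Omega\|,\qquad\text{so}\quad\hat h=O_p(1).
\]
The bound on $\hat a$ gives $\tilde\alpha:=\hat A_2\beta_2\otimes\hat A_1\beta_1\pto\alpha$. Thus $\hat A_i\beta_i$ has rank $r_i$ with probability tending to one, and $\tilde\beta:=\tilde\beta_2\otimes\tilde\beta_1$ is well defined. The bound on $\hat b=\tilde\alpha\tilde\beta'K_T$ now gives $\tilde\beta'K_T=O_p(1)$. By \eqref{e:KN} and $\tilde\beta'\beta=I$, it follows that
\[
\tilde\beta-\beta=O_p(T^{-1}),\qquad \tilde\beta'\mu=O_p(T^{-3/2}).
\]
By the orthogonality in \eqref{e:J}, the first bound gives $\hat\delta=O_p(T^{-1})$, so $\hat u^0=O_p(1)$. The second then gives
\[
J(\hat u^1)'\mu=T^{3/2}J(\hat\delta)'\mu=T^{3/2}(\tilde\beta-\hat\delta_2\otimes\hat\delta_1)'\mu=O_p(1),
\]
so $\hat u^1=O_p(1)$ by \eqref{e:inj}. Hence $\hat u=O_p(1)$.

\emph{Step 2: changing only the cointegrating vectors.} Let $u=O_p(1)$ and $\delta=\delta_T(u)$. Consider the candidate with $A_i^\circ=\tilde\alpha_i(\beta_i+\delta_i)'$ and the estimated lag coefficients. For $u=\hat u$ it is the estimator, and for every $u$ it has $a=\hat a$. Since $\beta'K_T=0$ and $J(u^0)'\mu=0$, expansion \eqref{e:J} gives
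\[
b=\tilde\alpha\big\{T^{-1}J(u^0)+T^{-3/2}J(u^1)+O_p(T^{-2})\big\}'(T\gamma,\ T^{3/2}\mu)=\alpha L(u)+o_p(1),
\]
where $L(u)=(J(u^0)'\gamma,\ J(u^1)'\mu)$. As $L$ is linear, we may write $Q_2(\alpha L(u))=u'H_Tu-2u'g_T$ with $H_T$ symmetric. By \eqref{e:split}, the value of $Q$ at this candidate is
\begin{equation}\label{e:value}
Q_1(\hat a)+u'H_Tu-2u'g_T+o_p(1).
\end{equation}

The columns of $J(u^0)$ are orthogonal to $\beta$ and $\mu$, so $J(u^0)'=J(u^0)'\gamma\gamma'$. Therefore \eqref{e:G} reads $G(s)'u=\alpha L(u)F(s)$. The same identity, with \eqref{e:inj}, shows that $L$ is injective. The pair $(H_T,g_T)$ is a fixed linear function of $(S_{22},V_2)$, so Lemma~\ref{l:mom} gives
\[
(H_T,g_T)\wto\Big(\int G\Omega G'\dd s,\ \int G\Omega\dd w\Big).
\]
The first limit is positive definite a.s., since its quadratic form is $\tr\{\alpha'\Omega\alpha\,L(u)(\int FF'\dd s)L(u)'\}$. Thus $H_T>0$ with probability tending to one, $H_T^{-1}=O_p(1)$, and $u^*:=H_T^{-1}g_T\wto\xi$.

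\emph{Step 3: comparison with $u^*$.} The estimator fits at least as well as the candidate given by $u^*$. Subtracting the two values \eqref{e:value} cancels $Q_1(\hat a)$ and leaves
\[
(\hat u-u^*)'H_T(\hat u-u^*)\le o_p(1).
\]
Hence $\hat u=u^*+o_p(1)\wto\xi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:LX}]
For any matrix $X$,
\begin{equation}\label{e:JX}
J(\delta)'\vc X=\vc(\delta_1'X\beta_2+\beta_1'X\delta_2).
\end{equation}
If $k_1k_2=0$, one of the two terms vanishes identically at $X=M$, so $\cD_0=\{\delta:\tau_1'\delta_1=0,\ \tau_2'\delta_2=0\}$. We may therefore use the coordinates $u$ that stack $\vc(U_1')$ and $\vc U_2$, where $U_i=(\gamma_i,\tau_i)'\delta_i$, with $\mathcal I$ indexing the entries of the $\gamma_i'\delta_i$. Then $\hat u$ is the left side of \eqref{e:LX}. Since $\delta_i=((\gamma_i^+)',\tau_i)U_i$, equations \eqref{e:G} and \eqref{e:JX} give
\[
G'u=\vc\{\alpha_1(U_1'Z_1+Z_2'U_2)\alpha_2'\}=G_*'u.\qedhere
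\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:ml}}

\begin{proof}
Let $R_0=T^{-1}\sum_t(\epsilon_t-\bar\epsilon)(\epsilon_t-\bar\epsilon)'$ and $R_*=R_0-T^{-1}V'S^{-1}V$. Both tend to $\Sigma$ in probability. The first is attained by the candidate with $h=0$. The second belongs to the unrestricted regression, so $R^\circ-R_*$ is positive semidefinite for every candidate. As $\Sigma$ is separable, the MLE satisfies
\[
\ell(\hat\Sigma,R_*)\le\ell(\hat\Sigma,\hat R)\le\ell(\Sigma,R_0)=\log\det R_*+p+o_p(1).
\]
In terms of the eigenvalues $\lambda_j$ of $R_*^{1/2}\hat\Sigma^{-1}R_*^{1/2}$, this says $\sum_j(\lambda_j-1-\log\lambda_j)\le o_p(1)$. Hence every $\lambda_j\pto1$, and $\hat\Sigma\pto\Sigma$.

For existence, suppose $S>0$ and $R_*>0$. On a sublevel set of $\ell$, the first inequality confines $\Sigma^\circ$ to a compact set of positive definite matrices. Then $R^\circ$ is bounded, and so are $h$ and $D^\circ$. The constraints are closed, so the minimum is attained.
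\end{proof}

\subsection{Proof of Proposition~\ref{p:fail}}

\begin{proof}
Take a nonzero $k_2\times k_1$ matrix $P$, and set $P_1'=\beta_1'M\tau_2P$ and $P_2=-P\tau_1'M\beta_2$. Both are nonzero, because $\beta_1'M\tau_2$ has full column rank and $\tau_1'M\beta_2$ has full row rank. They satisfy
\[
P_1'\tau_1'M\beta_2+\beta_1'M\tau_2P_2=0 .
\]
Thus $U_i=(0,P_i')'$ gives $U_1'Z_1+Z_2'U_2\equiv0$. This is a nonzero $u$ with $G_*'u\equiv0$, which proves singularity.

By \eqref{e:JX}, the same identity shows that $(\tau_1P_1,\tau_2P_2)\in\cD_0$. So the linear map $u\mapsto\tau_i'u_i^0$ is nonzero, where $u^0=(u_1^0,u_2^0)$. Theorem~\ref{t:main} gives $T\tau_i'\hat\delta_i\wto\tau_i'\xi_i^0$. It therefore suffices to show that $\xi$ has a density.

Write $G=G_0\alpha'$, where $G_0'u=L(u)F$. Then $G_0$ is a function of $\alpha_\perp'w$, and $\int G_0G_0'\dd s>0$ a.s. Since $(\Omega\alpha,\alpha_\perp)$ is nonsingular, $\alpha'\Omega w$ is a fixed matrix times $\alpha_\perp'w$, plus an independent Brownian motion with nonsingular covariance. Given $\alpha_\perp'w$, the vector $\xi$ is therefore Gaussian with nonsingular covariance. So it has a density.
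\end{proof}

\subsection{Proof of Theorem~\ref{t:theta} and Corollary~\ref{c:norm}}

\begin{proof}[Proof of Theorem~\ref{t:theta}]
Fix $l$, and write $\phi=\vc B_{l1}$ and $\psi=\vc B_{l2}$. Rearranging the entries of $\hat a=O_p(1)$ gives $\hat\phi\hat\psi'=\phi\psi'+O_p(T^{-1/2})$. Also $\|\hat\phi\|^2=1+O_p(T^{-2})$; for $l=0$ this follows from $1=\|\tilde\alpha_1\|^2+\|\tilde\alpha_1\hat\delta_1'\|^2$. Multiplying by $\psi$ on the right shows that $\phi$ is within $O_p(T^{-1/2})$ of a multiple of $\hat\phi$. The norm and sign conventions then give $\hat\phi-\phi=O_p(T^{-1/2})$. Multiplying by $\phi'$ on the left gives the same bound for $\hat\psi-\psi$. Thus $\hat v=\sqrt T(\hat\theta-\theta)=O_p(1)$, and
\[
2\eta_l'\hat v=\sqrt T\,(\|\hat\phi\|^2-1-\|\hat\phi-\phi\|^2)=o_p(1).
\]

Now hold the $\tilde\beta_i$ fixed and vary $\theta$. For $v=O_p(1)$, with matrix blocks $v_{li}$ corresponding to $B_{li}$, the candidate $\theta+v/\sqrt T$ has $b=\hat b+o_p(1)$ and $a=\Lambda(v)+o_p(1)$. Here
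\[
\Lambda(v)=(B_{l2}\otimes v_{l1}+v_{l2}\otimes B_{l1})_{l=0}^k,\qquad \Lambda(v)(y_t-\mathbb Ey_t)=W_t'v .
\]
Write
\[
q_T(v):=Q_1(\Lambda(v))+\sum_l(\eta_l'v)^2=v'\tilde H_Tv-2v'\tilde g_T .
\]
Then $\tilde H_T\pto H$ and $\tilde g_T=T^{-1/2}\sum_tW_t\Omega\epsilon_t+o_p(1)$. The central limit theorem for stationary ergodic square-integrable martingale differences \citep{B61} gives $\tilde g_T\wto N(0,\mathbb E(W_t\Omega\Sigma\Omega W_t'))$.

If $v'Hv=0$, then $\Lambda(v)=0$ and every $\eta_l'v=0$. That is, $(\vc v_{l1})\psi'+\phi(\vc v_{l2})'=0$ and $\phi'\vc v_{l1}=0$ for each $l$. These force $v_{l2}=0$ and then $v_{l1}=0$, so $H>0$.

Put $v^*=\tilde H_T^{-1}\tilde g_T$. Optimality and \eqref{e:split} give $Q_1(\Lambda(\hat v))\le Q_1(\Lambda(v^*))+o_p(1)$. The added sum of squares is $o_p(1)$ at $\hat v$ and nonnegative at $v^*$. Therefore
\[
(\hat v-v^*)'\tilde H_T(\hat v-v^*)=q_T(\hat v)-q_T(v^*)\le o_p(1),
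\]
and $\hat v=H^{-1}\tilde g_T+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:norm}]
Theorem~\ref{t:main} gives $T\hat\delta=\hat u^0+T^{-1/2}\hat u^1\wto\xi^0$. Apply the delta method at $\beta_i$ to the maps $b\mapsto b(b'b)^{-1}b'$ and $b\mapsto b(c'b)^{-1}$, each of which takes the same value at $\hat\beta_i$ and at $\tilde\beta_i$.
\end{proof}

\end{appendices}
\end{document}
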